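# The cost of accuracy in projected line searches for box-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Searches along the projected gradient path in a box are studied for smooth strongly convex functions with condition number $\kappa$. The number of evaluations needed to guarantee a fraction $\rho$ of the best decrease on the path, in the worst case over all dimensions, is determined for $C_0/\kappa\le\rho\le1/2$, where $C_0$ is an absolute constant. When steps are limited by the inverse of the strong convexity constant, this number is $\Theta(\kappa\rho^{2/3})$ with function values on the path and $\Theta(\kappa^{5/6}\rho^{1/2})$ with values and gradients. For unlimited steps it is $\Theta(\kappa^3\rho^2)$ and $\Theta(\kappa^2\rho)$, respectively. The lower bounds allow randomization. On this path, the extrapolation of GENCAN, started from a short step and run without tolerances, guarantees $\rho=1/(4\kappa)$. Improving this guarantee by more than an absolute factor requires at least order $\kappa^{1/3}$ evaluations.

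**Keywords:** Box-constrained minimization, projected search, extrapolation, evaluation complexity, lower bounds.

## 1 Introduction

This paper deals with a single step of a method for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ on a compact box $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\}$. Given $x\in\Omega$ and $g=\nabla f(x)$, a projected search looks for a steplength $\alpha$ that produces a large decrease

$$\delta(\alpha)=f(x)-f(P_\Omega(x-\alpha g)), \tag{1}$$

where $P_\Omega$ is the Euclidean projection. The path bends whenever a variable reaches a bound. So, $\delta$ may have many local maximizers even if $f$ is convex.

In the active-set method GENCAN, Birgin and Martínez [4] explore projected paths by extrapolation. The step is multiplied by a fixed factor for as long as $f$ decreases, and no gradients are computed at the trial points. They propose this rule as a compromise between the accuracy of the search and its number of evaluations. In the recent methods of [3], extrapolation receives a fixed budget of evaluations. We ask how much accuracy a larger budget could buy.

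Exact minimization along the path goes back at least to McCormick [9]. Most later work uses local acceptance criteria, such as Armijo-type conditions [2, 6], the first local minimizer of a quadratic model [5] and quasi-Wolfe conditions [7]. See also [10], where the path is traced segment by segment. On a straight line, Orseau and Hutter [14] give a search for convex functions that certifies a prescribed fraction of the best decrease. We adopt their measure of accuracy. Logarithmic bisection, as in [13], obtains one half of the best decrease on a straight gradient path with $O(\log\log\kappa)$ evaluations. We know of no published lower bounds that account for the bends.

Assume that $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $\kappa=L/\mu$. We prove that, for $C_0/\kappa\le\rho\le1/2$, the number of evaluations needed to guarantee a fraction $\rho$ of the best decrease is the one given in Table 1. The range $\alpha\le1/\mu$ contains the exact unconstrained steepest-descent step and the Barzilai–Borwein steps.

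| Information at trial points | Steps $0\le\alpha\le1/\mu$ | All steps $\alpha\ge0$ |
|---|---|---|
| Values | $\Theta(\kappa\,\rho^{2/3})$ | $\Theta(\kappa^3\rho^2)$ |
| Values and gradients | $\Theta(\kappa^{5/6}\rho^{1/2})$ | $\Theta(\kappa^2\rho)$ |

Table 1: Number of evaluations, in the worst case over all dimensions.

Three consequences deserve mention.

1. Doubling from a step $\alpha_0\le1/L$, as GENCAN does when its tolerances are disregarded, guarantees $\rho=1/(4\kappa)$. The fraction $C_0/\kappa$ already requires at least order $\kappa^{1/3}$ evaluations.

2. One half of the best decrease on the *whole box* can be obtained with $O(\kappa^{1/2})$ gradients. One half of the best decrease on the *path* requires at least order $\kappa^{5/6}$, even if derivatives of every order may be evaluated anywhere in $\mathbb R^n$.

3. Gradients at trial points lower the exponent, although the search has only one unknown and its slope can be approximated by two function values.

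The paper is organized in the following way. Section 2 defines the model and analyzes extrapolation. Section 3 presents searches that attain the bounds of Table 1. The matching examples are constructed in Section 4. Section 5 contains final remarks.

## 2 Projected searches

Fix $\bar\alpha\in\{1/\mu,\infty\}$ and let $\delta^*$ be the maximum of (1) over $0\le\alpha\le\bar\alpha$. A step in this range is *$\rho$-accurate* if $\delta(\alpha)\ge\rho\delta^*$.

A search is given $\Omega,x,f(x),g,\mu,L$ and $\rho$. It chooses trial steps $\alpha\ge0$ adaptively, and finally returns a step. At each trial point $P_\Omega(x-\alpha g)$, a *value search* receives $f$, whereas a *gradient search* receives $f$ and $\nabla f$. Only these evaluations are counted.

We denote by $Q_f(\bar\alpha)$ the least $Q$ such that some value search, possibly randomized, uses at most $Q$ evaluations and returns a $\rho$-accurate step with probability at least $1/2$ on every problem of every dimension. The number $Q_g(\bar\alpha)$ is defined in the same way for gradient searches. Norms are Euclidean, and the constants implied by $O(\cdot)$, $\Theta(\cdot)$ and $\gtrsim$ are absolute.

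After translations and changes of sign, we may assume that $x=0$, $f(0)=0$ and $d=-g\ge0$. The path is then $z(\alpha)$, where $z_i(\alpha)=\min\{\alpha d_i,u_i\}$. Let $v(\alpha)$ be its right derivative and define

$$M(\alpha)=\|v(\alpha)\|^2,\qquad \lambda(\alpha)=\langle d,z(\alpha)\rangle,\qquad h(y)=f(y)+\langle d,y\rangle .$$

We write $h_\alpha=h(z(\alpha))$ and $G_\alpha=\nabla h(z(\alpha))$. Thus, $\delta(\alpha)=\lambda(\alpha)-h_\alpha$.

Each $v_i(\alpha)$ equals $d_i$ until the bound is reached, and vanishes afterwards. Therefore, $\lambda$ is concave and nondecreasing with right derivative $M$, and

$$\|z(\alpha)\|^2\le\alpha\lambda(\alpha),\qquad \|v(\alpha)-v(s)\|^2=|M(\alpha)-M(s)|. \tag{2}$$

Multiplying $f$ by a positive constant only rescales the steps, so $Q_f$ and $Q_g$ depend on $\mu$ and $L$ only through $\kappa$. We may also replace $f(y)$ by $f(ty)/t^2$ and $\Omega$ by $\Omega/t$, for $t>0$. Discarding the trivial case $z\equiv0$, we assume in Sections 2 and 3 that

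$$L=1,\qquad \mu=1/\kappa,\qquad \lambda(1)=1 .$$

Since $h(0)=0$ and $\nabla h(0)=0$, the standard inequalities for smooth convex functions [12, Section 2.1] give

$$\frac{\|y\|^2}{2\kappa}\le h(y)\le\frac{\|y\|^2}{2},\qquad \|\nabla h(y)\|^2\le2h(y), \tag{3}$$

$$\|G_s-G_\alpha\|^2\le\beta(\alpha,s):=\langle G_s-G_\alpha,\ z(s)-z(\alpha)\rangle. \tag{4}$$

**Lemma 2.1.** *The following properties hold.*

(i) *$(1-\alpha/2)\lambda(\alpha)\le\delta(\alpha)\le\lambda(\alpha)$. In particular, $\delta(1)\ge1/2$, and $\delta(\alpha)\le1$ for $\alpha\le1$.*

(ii) *If $\alpha\ge1$, then $M(\alpha)\le1$, $\lambda(\alpha)\le\alpha$ and $h_\alpha\le\alpha^2/2$.*

(iii) *$\delta^*\le\kappa$. If $\delta(\alpha)\ge0$, then $h_\alpha\le4\kappa$ and $\|z(\alpha)\|^2\le8\kappa^2$.*

*Proof.* Items (i) and (ii) follow from (2), (3) and the concavity of $\lambda$. The point $z(s)$ maximizes $\langle d,y\rangle-\|y\|^2/(2s)$ on $\Omega$. So, for $s\ge1$ and $y\in\Omega$,

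$$\langle d,y\rangle\le s+\|y\|^2/(2s).$$

Taking $s=\kappa$ and using (3), we get $\delta^*\le\kappa$. Taking $s=2\kappa$, we get $\lambda(\alpha)\le2\kappa+h_\alpha/2$. If $\delta(\alpha)\ge0$, this implies $h_\alpha\le4\kappa$, and (3) gives the bound on $\|z(\alpha)\|$. □

The next algorithm is the extrapolation of [4] along the path (1), with the factor 2 used in that paper. We omit the tolerance that stops it when two trial points nearly coincide.

**Algorithm 2.1: Doubling**

A step $\alpha_0>0$ is given. Set $\alpha\leftarrow\alpha_0$.

**Step 1.** If $2\alpha>\bar\alpha$ or $\delta(2\alpha)\le\delta(\alpha)$, return $\alpha$.

**Step 2.** Set $\alpha\leftarrow2\alpha$ and go to Step 1.

**Theorem 2.1.** *If $\alpha_0\le1/L$, Algorithm 2.1 returns a $1/(4\kappa)$-accurate step.*

*Proof.* The algorithm stops because the path is eventually constant. By Lemma 2.1(iii), it suffices to show that the returned step satisfies $\delta(\alpha)\ge1/4$.

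If $\alpha\ge1/2$, some accepted step $s$ lies in $[1/2,1]$. Then $\delta(\alpha)\ge\delta(s)\ge\lambda(s)/2\ge1/4$.

If $\alpha<1/2$, then $\delta(2\alpha)\le\delta(\alpha)$, so $\delta'(s)\le0$ for some $s\in(\alpha,2\alpha)$. This means that $M(s)\le\langle G_s,v(s)\rangle\le\|z(s)\|\sqrt{M(s)}$. By (2), $M(s)\le s\lambda(s)$. Hence, by concavity,

$$1=\lambda(1)\le\lambda(s)+(1-s)M(s)\le\tfrac54\lambda(s)\le\tfrac52\lambda(\alpha).$$

Lemma 2.1(i) now gives $\delta(\alpha)\ge3/10$. □

**Remark.** If the path has no bends in $[0,\kappa]$, then $\delta$ is strictly concave there, with its maximizer $\alpha^*$ in $[1,\kappa]$. The power of two in $(\alpha^*/2,\alpha^*]$ gives at least half of the decrease. Bisection on the exponent finds the best power of two with $O(\log\log\kappa)$ values. So, the costs in Table 1 are due to the projection.

## 3 Optimal searches

In this section $1/\kappa\le\rho\le1/2$ and $\varepsilon=1/(4\rho)$, so that $1/2\le\varepsilon\le\kappa$. It is enough to find a step such that

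$$\delta(\alpha)\ge\max\{1/2,\ \delta^*-\varepsilon\}, \tag{5}$$

because then $\delta^*\le(1+2\varepsilon)\delta(\alpha)\le\delta(\alpha)/\rho$.

For $\bar\alpha=1/\mu=\kappa$ we apply Kelley's cutting-plane idea [8] on the path. With each trial step $\alpha\in[1,\kappa]$ we associate a continuous function $c_\alpha$, called a cut, such that $c_\alpha(s)\le h_s$ on $[1,\kappa]$. A gradient search takes $c_\alpha=\tau_\alpha$, where

$$\tau_\alpha(s)=h_\alpha+\langle G_\alpha,z(s)-z(\alpha)\rangle .$$

A value search chooses $0<\eta\le\varepsilon/(2\kappa)$ such that $z$ is affine on $[\alpha,\alpha+\eta]$, and takes

$$c_\alpha(s)=h_\alpha+\frac{h_{\alpha+\eta}-h_\alpha}{\eta}(s-\alpha)-\sqrt{2h_\alpha}\,\|z(s)-z(\alpha)-(s-\alpha)v(\alpha)\|-\frac\varepsilon4 .$$

The difference quotient is within $\eta/2$ of $\langle G_\alpha,v(\alpha)\rangle$. By (2), the norm in this formula is at most

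$$e(\alpha,s)=|s-\alpha|\,|M(s)-M(\alpha)|^{1/2}.$$

Since $\|G_\alpha\|\le\sqrt{2h_\alpha}$, we obtain

$$\tau_\alpha(s)-2\sqrt{2h_\alpha}\,e(\alpha,s)-\varepsilon/2\le c_\alpha(s)\le\tau_\alpha(s)\le h_s. \tag{6}$$

**Algorithm 3.1: Cuts along the path**

Compute $c_1$ and set $\mathcal A\leftarrow\{1\}$.

**Step 1.** *Trial step*

Let $c=\max_{\alpha\in\mathcal A}c_\alpha$. Find a maximizer $s$ of $\lambda-c$ on $[1,\kappa]$ and evaluate $h_s$.

**Step 2.** *Stopping test*

If $h_s-c(s)\le\varepsilon$, return the better of the steps $s$ and $1$.

**Step 3.** *New cut*

Compute $c_s$, add $s$ to $\mathcal A$ and go to Step 1.

The analysis rests on the following lemma, which limits how much the gradient can vary along the path inside a level set of $h$. The exponent $5/6$ comes from the case in which $H$ is of order $\kappa$.

**Lemma 3.1.** *Let $1\le\alpha_0<\dots<\alpha_N\le\kappa$ and suppose that $h_{\alpha_i}\le H$ for all $i$. Then*

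$$\sum_{i=1}^N\beta(\alpha_{i-1},\alpha_i)^{1/2}\le4\kappa^{2/3}H^{1/6},\qquad \sum_{i=1}^N e(\alpha_{i-1},\alpha_i)^{2/3}\le\kappa^{2/3}.$$

*Proof.* Let $\Delta_i=\alpha_i-\alpha_{i-1}$. The second bound follows from Hölder's inequality, because $\sum\Delta_i\le\kappa$ and $M$ decreases by at most 1 on $[1,\kappa]$.

For the first bound we may assume that $H\le\kappa^2$, by Lemma 2.1(ii). Write

$$\beta_i=\beta(\alpha_{i-1},\alpha_i),\qquad \gamma_i=G_{\alpha_i}-G_{\alpha_{i-1}},\qquad v^i=\frac{z(\alpha_i)-z(\alpha_{i-1})}{\Delta_i}.$$

We have $\|v^1\|\le1$ and, componentwise, $v^1\ge\dots\ge v^N\ge0$. Consequently,

$$\|v^i-v^j\|^2\le\|v^i\|^2-\|v^j\|^2\quad\text{for } i<j. \tag{7}$$

Let $J=\lceil(\kappa^2/H)^{1/3}\rceil$. Partition $[0,1]$ into $J$ equal intervals and group the indices according to the interval that contains $\|v^i\|^2$. Each group consists of consecutive indices. Let $\bar v^i$ be the first vector in the group of $i$.

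By (7), $\|v^i-\bar v^i\|^2\le1/J$ and $\sum\|\bar v^i-\bar v^{i+1}\|^2\le1$. The last sum has fewer than $J$ nonzero terms, so $\sum\|\bar v^i-\bar v^{i+1}\|\le\sqrt J$. Summation by parts and (3) give

$$\sum_i\langle\gamma_i,\bar v^i\rangle\le\sqrt{2H}\,(2+\sqrt J)\le3\sqrt{2HJ}.$$

On the other hand, by (4),

$$\langle\gamma_i,v^i-\bar v^i\rangle\le\sqrt{\beta_i/J}\le\frac{\beta_i}{2\Delta_i}+\frac{\Delta_i}{2J}.$$

Since $\langle\gamma_i,v^i\rangle=\beta_i/\Delta_i$, adding these inequalities yields

$$\sum_i\frac{\beta_i}{\Delta_i}\le6\sqrt{2HJ}+\frac\kappa J\le13(\kappa H)^{1/3}.$$

Finally, $(\sum\sqrt{\beta_i})^2\le\kappa\sum\beta_i/\Delta_i$ by the Cauchy–Schwarz inequality. □

**Theorem 3.1.** *Let $\bar\alpha=1/\mu$ and $1/\kappa\le\rho\le1/2$. Algorithm 3.1 returns a $\rho$-accurate step after $O(\kappa^{5/6}\rho^{1/2})$ evaluations as a gradient search, and after $O(\kappa\rho^{2/3})$ evaluations as a value search.*

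*Proof.* Since the cuts are lower bounds, the step chosen at Step 1 satisfies

$$\lambda(s)-c(s)\ge\max_{[1,\kappa]}\delta>0. \tag{8}$$

If the algorithm stops, (8) and Lemma 2.1(i) imply (5). Each iteration uses at most two evaluations, so it remains to bound $|\mathcal A|$.

Suppose that $s$ enters $\mathcal A$ after $\alpha$. By the failure of the stopping test, by (8) and by $\lambda(s)\le\kappa$,

$$h_s-c_\alpha(s)\ge\max\{\varepsilon,\ h_s-\kappa\}. \tag{9}$$

In particular, $s\ne\alpha$. Let $H_j=2^{j+1}\kappa$. Define $\mathcal A_0=\{\alpha\in\mathcal A\mid h_\alpha\le H_0\}$ and $\varepsilon_0=\varepsilon$. For $j\ge1$, define

$$\mathcal A_j=\{\alpha\in\mathcal A\mid H_j/2<h_\alpha\le H_j\},\qquad \varepsilon_j=H_j/4\ge\varepsilon.$$

By Lemma 2.1(ii), a class with $j\ge1$ is empty unless $H_j<\kappa^2$. If $\alpha$ and $s$ both belong to $\mathcal A_j$, the right-hand side of (9) is at least $\varepsilon_j$. Moreover, convexity gives $h_s-\tau_\alpha(s)\le\beta(\alpha,s)$.

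In the gradient search, it follows that $\beta(\alpha,s)\ge\varepsilon_j$ for any two elements of $\mathcal A_j$. Sorting this set and applying Lemma 3.1, we get

$$|\mathcal A_j|\le1+4\kappa^{2/3}H_j^{1/6}\varepsilon_j^{-1/2}. \tag{10}$$

For $j=0$ this is $O(\kappa^{5/6}\rho^{1/2})$. For a nonempty class with $j\ge1$ it is $O((\kappa^2/H_j)^{1/3})$, and these terms add up to $O(\kappa^{1/3})$.

In the value search, (6) shows that any two elements of $\mathcal A_j$ satisfy

$$\beta(\alpha,s)\ge\frac{\varepsilon_j}4\qquad\text{or}\qquad e(\alpha,s)\ge\frac{\varepsilon_j}{8\sqrt{2H_j}}.$$

Consecutive pairs of the first kind are counted as in (10), up to a factor 2. By Lemma 3.1, there are $O((\kappa\sqrt{H_j}/\varepsilon_j)^{2/3})$ consecutive pairs of the second kind. This is $O(\kappa\rho^{2/3})$ for $j=0$ and $O((\kappa^2/H_j)^{1/3})$ for $j\ge1$.

Since $\rho\kappa\ge1$, we have $\kappa^{1/3}\le\kappa^{5/6}\rho^{1/2}\le\kappa\rho^{2/3}$. Both bounds follow. □

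**Theorem 3.2.** *Let $\bar\alpha=\infty$ and $1/\kappa\le\rho\le1/2$. A $\rho$-accurate step can be found by a deterministic gradient search with $O(\kappa^2\rho)$ evaluations, and by a deterministic value search with $O(\kappa^3\rho^2)$ evaluations.*

*Proof.* Given $q>0$, let $\alpha_0=0$ and let $\alpha_{i+1}$ be the first step after $\alpha_i$ with $\|z(\alpha_{i+1})-z(\alpha_i)\|=q$. Continue while this step exists and $\|z(\alpha_{i+1})\|^2\le8\kappa^2$. The increments are nonnegative vectors, so $\|z(\alpha_i)\|^2\ge iq^2$. Thus, there are at most $8\kappa^2/q^2$ positive nodes, and we evaluate at all of them. By Lemma 2.1(iii), an optimal point $z(\alpha^*)$ is within distance $q$ of some $z(\alpha_i)$.

Whenever $\|z(s)-z(\alpha_i)\|\le q$, we have a computable upper estimate of $h_s$. With gradients, we take $\tau_{\alpha_i}(s)+q^2/2$, whose error is at most $\varepsilon$ if $q^2=2\varepsilon$.

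With values, we take $(\sqrt{h_{\alpha_i}}+q)^2$. This is an upper estimate because $\sqrt h$ is 1-Lipschitz, by (3). At $s=\alpha^*$ its error is at most $4q\sqrt{h_{\alpha^*}}+4q^2\le8q\sqrt\kappa+4q^2$, which does not exceed $\varepsilon$ if $q=\varepsilon/(12\sqrt\kappa)$.

In both cases, choose the pair $(i,s)$ that maximizes $\lambda(s)$ minus the estimate. Then $\delta(s)\ge\delta^*-\varepsilon$, and the better of $s$ and $1$ satisfies (5). □

## 4 Lower bounds

We hide a good step in one of many disjoint regions, which is a classical device of global optimization [11]. The difficulty is to make room for many regions while keeping $f$ convex and making the path the projection of its own gradient direction. We first build a convex quadratic that is almost constant on a long part of the path, and then perturb it.

In this section $x=0$, all the lower bounds of the box are $-1$, and $\mu=1/m$, where $m$ is a large even integer. The unperturbed function is

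$$f_0(y)=-\langle d,y\rangle+\frac{\|y\|^2}{2m}+Y(y)^2+\|Vy\|^2, \tag{11}$$

where $Y$ is a linear form and $V$ is a matrix. Define $w(\alpha)=Vz(\alpha)$ and $\psi(\alpha)=\lambda(\alpha)-\|z(\alpha)\|^2/(2m)$. The decrease of $f_0$ is

$$\delta_0(\alpha)=\psi(\alpha)-Y(z(\alpha))^2-\|w(\alpha)\|^2.$$

Since $\langle z(\alpha),v(\alpha)\rangle=\alpha M(\alpha)$, away from the bends we have

$$\psi'(\alpha)=M(\alpha)(1-\alpha/m). \tag{12}$$

All the forms and matrices used below have norm $O(1)$. Hence, the Hessians of our functions will lie between $I/m$ and $L_0I$, for an absolute constant $L_0\ge2$. We let $m$ be the largest even integer not exceeding $\kappa/L_0$, and take $L=\kappa/m$. If $C_0/\kappa\le\rho\le1/2$, both $m$ and $\rho m$ can be made as large as needed by the choice of $C_0$.

Let $D=40/\rho$, so that we may assume $D\le m/8$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi(t)=0$ for $t\ge1$. The Hessian of $w\mapsto\chi(\|w\|^2)$ has norm at most some $C_\chi\ge1$, independently of the dimension. Let $R=\sqrt{C_\chi D}$.

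**Lemma 4.1.** *Assume that $\delta_0(\alpha)\le32$ for all $\alpha\ge0$, and that the steps $\alpha_1,\dots,\alpha_K\le\bar\alpha$ satisfy $\delta_0(\alpha_j)\ge-2$.*

(i) *Suppose that $Y(z(\alpha_j))\ge\sqrt{m/8}$ for all $j$. Suppose also that there are linear forms $T_j$ of norm $O(1)$ with $T_j(z(\alpha_j))=D/\sqrt{m/8}$, at most one of which is nonzero at each point of the path. Then $Q_f(\bar\alpha)\ge K/2-1$, even for quadratic functions.*

(ii) *Suppose that $\|w(\alpha_j)\|>R$ for all $j$, and that $\|w(\alpha_i)-w(\alpha_j)\|>2R$ for $i\ne j$. Then $Q_g(\bar\alpha)\ge K/2-1$. This holds for $C^\infty$ functions, even if an evaluation supplies all derivatives at any chosen point of $\mathbb R^n$.*

*Proof.* In case (i), let $f_j$ be (11) with $Y-T_j$ in place of $Y$. At $z(\alpha_j)$ we have $0<T_j\le\sqrt{m/8}\le Y$, so $f_0-f_j=T_j(2Y-T_j)\ge D$.

In case (ii), let

$$f_j(y)=f_0(y)-D\,\chi\big(\|Vy-w(\alpha_j)\|^2/R^2\big).$$

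The Hessian of the new term lies between $-V^TV$ and $V^TV$, whereas that of $\|Vy\|^2$ is $2V^TV$. So, $f_j$ is $\mu$-strongly convex. It coincides with $f_0$ outside the closed set $\{y\mid\|Vy-w(\alpha_j)\|\le R\}$. These sets are disjoint and do not contain $0$.

In both cases, all the functions have the same value and gradient at $0$, and each evaluation distinguishes at most one $f_j$ from $f_0$. The best decrease of $f_j$ is at least $D-2>33/\rho$.

Fix the random choices of a search with at most $Q$ evaluations, run it on $f_0$, and regard its output as one more evaluation. At least $K-Q-1$ functions $f_j$ are not distinguished from $f_0$. On each of them the search makes the same run and obtains a decrease of at most $32$, so it fails. Averaging over the random choices, the probability of success on some $f_j$ is at most $(Q+1)/K$. □

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, if $C_0/\kappa\le\rho\le1/2$,*

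$$Q_f(1/\mu)\gtrsim\kappa\rho^{2/3},\qquad Q_g(1/\mu)\gtrsim\kappa^{5/6}\rho^{1/2}.$$

*Both bounds hold in the stronger forms stated in Lemma 4.1, for problems with $n\le\kappa$ whose path is constant for $\alpha\ge1/\mu$.*

*Proof.* The variables are $y_0,\dots,y_m$. Let $b=\lceil\sqrt m\rceil\le m/16$ and choose

$$d_0=1,\quad u_0=b,\qquad d_i=\frac1{\sqrt m},\quad u_i=\frac i{\sqrt m}\quad(i=1,\dots,m).$$

The path bends only at integers and is constant after $m$. On $[0,m]$ we have $1-\alpha/m\le M(\alpha)\le2$. By (12), $\psi$ is concave there, $0\le\psi'\le2$, and $m/4\le\psi(m/2)\le m$.

Given numbers $p_0=0,p_1,\dots,p_m$, put $p_{m+1}=p_m$ and define

$$T(y)=\sqrt m\sum_{i=1}^m(2p_i-p_{i-1}-p_{i+1})\,y_i. \tag{13}$$

Summation by parts gives $T(z(k))=p_k$. So, $T(z(\alpha))$ is the piecewise linear interpolant of the numbers $p_k$.

*The form $Y$.* Given $E\in[0,m/8]$, let

$$r_k=\big(\psi(\max\{k,m/2\})-E\big)^{1/2},\qquad Y(y)=\frac{r_0}b\,y_0+T(y),$$

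where $T$ is (13) with $p_k=r_k-r_0$. We have $\sqrt{m/8}\le r_0\le\sqrt m$. The increments $r_{k+1}-r_k$ vanish for $k<m/2$. From there on they are nonnegative, at most $1/r_0$ and, by concavity, nonincreasing. Therefore, the absolute values of the coefficients of $T$ add up to at most $2\sqrt m/r_0$, and $\|Y\|\le7$.

We claim that

$$\psi(\alpha)-Y(z(\alpha))^2\ \begin{cases}\le32,&0\le\alpha\le m/16,\\ \le E,&m/16\le\alpha\le m/2,\\ \in[E-2,E+2],&\alpha\ge m/2.\end{cases} \tag{14}$$

For $\alpha\le b$, the left-hand side is at most $2\alpha-\alpha^2/32\le32$. For $b\le\alpha\le m/2$ it equals $\psi(\alpha)-r_0^2$, which is at most $\min\{2\alpha-m/8,\ E\}$. For $\alpha\ge m/2$, the functions $\psi-E$ and $Y(z(\cdot))^2$ are nondecreasing, agree at the integers and increase by at most 2 between consecutive integers. This proves (14). Also, $Y(z(\alpha))\ge\sqrt{m/8}$ for $\alpha\ge m/2$.

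*Localized forms.* Let $\omega(t)=\cos\big(\frac\pi2(3t^2-2|t|^3)\big)$ for $|t|\le1$, and $\omega(t)=0$ otherwise. This function has a Lipschitz derivative, $\omega(0)=1$, $\omega'(0)=0$ and

$$\omega(t)^2+\omega(t-1)^2=1\quad\text{for }0\le t\le1. \tag{15}$$

Given $0<A\le\sqrt{m/8}$, let

$$W=\lceil(mA^2)^{1/3}\rceil,\qquad J=\lfloor m/W\rfloor .$$

For large $m$ we have $W\le m/16$. For $1\le j<J$, let $T_j$ be (13) with $p_k=A\,\omega(k/W-j)$. Let $T_J$ be (13) with $p_k=A\,\omega(\min\{k/W-J,0\})$.

The coefficients of $T_j$ are $O(\sqrt m\,A/W^2)$ and vanish outside the index range $[(j-1)W,(j+1)W]$. Hence, $\|T_j\|^2=O(mA^2/W^3)=O(1)$. Each variable appears in at most three of these forms, so the matrix with rows $T_1,\dots,T_J$ also has norm $O(1)$.

*Value searches.* Take $E=0$, $V=0$ and $A=D/\sqrt{m/8}$. Then $W=O(D^{2/3})$. Consider the steps $\alpha_j=jW$, where $j$ is even and $m/(2W)\le j<J$. We have $T_j(z(\alpha_j))=A$. The function $T_j(z(\alpha))$ vanishes outside $((j-1)W,(j+1)W)$, and these intervals are disjoint. By (14), Lemma 4.1(i) applies with

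$$K\gtrsim m/W\gtrsim\kappa\rho^{2/3}.$$

*Gradient searches.* Take $E=m/8$ and $A=\sqrt E$, and let $V$ have rows $T_1,\dots,T_J$. Now $W=\Theta(m^{2/3})$. By (15), $\|w(k)\|^2=E$ for all integers $k\ge W$. Thus, the points $w(k)$ run through a chain of quarter circles on a sphere.

For large $m$ we have $\|w(k+1)-w(k)\|=O(A/W)\le1$. So, $E-1\le\|w(\alpha)\|^2\le E$ for all $\alpha\ge W$. By (14), $\delta_0\le32$ everywhere and $\delta_0\ge-2$ on $[m/2,m]$.

Since $\rho m$ is large, $1\le R\le A/20$. At least $m/(4W)$ indices $j\le J$ satisfy $(j-1)W\ge m/2$. Fix one of them. As $k$ goes from $(j-1)W$ to $jW$, the coordinate $w_j(k)$ rises from $0$ to $A$ by increments of at most $R$. So, we can select one step with $w_j(k)$ in each of the intervals

$$\Big[\tfrac45A+4Ri,\ \tfrac45A+4Ri+R\Big],\qquad 0\le i<\Big\lfloor\frac A{20R}\Big\rfloor .$$

All the selected points $w(k)$ have norm $A>R$. Those selected for the same $j$ are at least $3R$ apart. A point selected for another index has $j$-th coordinate at most $3A/5$, so its distance from them is at least $A/5\ge4R$. Lemma 4.1(ii) applies with

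$$K\gtrsim\frac mW\cdot\frac AR\gtrsim\kappa^{5/6}\rho^{1/2}.$$

This completes the proof. □

**Theorem 4.2.** *There is an absolute constant $C_0$ such that, if $C_0/\kappa\le\rho\le1/2$,*

$$Q_f(\infty)\gtrsim\kappa^3\rho^2,\qquad Q_g(\infty)\gtrsim\kappa^2\rho .$$

*Both bounds hold in the stronger forms stated in Lemma 4.1.*

*Proof.* Given $0<q\le\sqrt m/2$, let $N=\lfloor m^2/(2q^2)\rfloor$ and $t_j=2^jm$. We use two variables $y'$ and $y''$ with $d'=d''=1$ and upper bounds $\sqrt m$ and $m$. The other variables are $y_0,\dots,y_N$, with $d_j=q/t_j$ and $u_j=q$.

For $1\le j\le N$, let $U_j(y)=2y_j-y_{j-1}$. On the path, $U_j$ vanishes until $t_{j-1}$, rises linearly to $q$ at $t_j$, and then stays constant. The matrix with rows $U_j$ has norm at most 3.

On $[0,m)$ we have $1\le M\le3$. So, $\psi$ increases there and $m/2\le\psi(m)\le3m/2$. On $(t_{j-1},t_j)$ we have $M\le4q^2/(3t_j^2)$. By (12), $\psi$ decreases on this interval by at most $q^2/(2m)$. Hence, $\psi(t_j)\ge m/4$ for all $j\le N$.

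Given $E\in[0,m/8]$, let $r_j=(\psi(t_j)-E)^{1/2}\ge\sqrt{m/8}$ and

$$Y(y)=\frac{r_0}{\sqrt m}\,y'+\sum_{j=1}^N\frac{r_j-r_{j-1}}q\,U_j(y).$$

Since $|r_j-r_{j-1}|\le q^2/m^{3/2}$ and $Nq^2\le m^2$, we have $\|Y\|\le5$. For $\alpha\ge m$, the function $Y(z(\alpha))$ interpolates the values $r_j$ at the steps $t_j$, so it is at least $\sqrt{m/8}$. Arguing as for (14), we obtain

$$\psi(\alpha)-Y(z(\alpha))^2\ \begin{cases}\le3\alpha-\alpha^2/8\le18,&0\le\alpha\le\sqrt m,\\ \le E,&\sqrt m\le\alpha\le m,\\ \in[E-1,E+1],&\alpha\ge m.\end{cases} \tag{16}$$

For $1\le j<N$, let $T_j=U_j-U_{j+1}$. On the path, this form equals $q$ at $t_j$ and vanishes outside $(t_{j-1},t_{j+1})$.

For value searches, take $E=0$, $V=0$ and $q=D/\sqrt{m/8}$. By (16), Lemma 4.1(i) applies to the steps $t_j$ with $j$ even and $1\le j<N$. This gives $K\gtrsim N\gtrsim\kappa^3\rho^2$.

For gradient searches, take $q=3R$ and $E=q^2/2$, which are admissible because $\rho m$ is large. Let $V$ have the rows

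$$qy'/\sqrt m-U_1,\quad T_1,\ \dots,\ T_{N-1},\quad U_N,$$

so that $\|V\|\le7$. For $\alpha\ge\sqrt m$, the point $w(\alpha)$ traverses the polygonal line with vertices $qe_0,\dots,qe_N$, where the $e_j$ are the canonical vectors. Therefore, $\|w(\alpha)\|^2\ge E$, with equality at the midpoints of the $N$ edges.

By (16), $\delta_0\le18$ everywhere and $\delta_0\ge-1$ at the steps that correspond to these midpoints. The norms of the midpoints and their mutual distances are at least $q/\sqrt2>2R$. Lemma 4.1(ii) applies with $K=N\gtrsim\kappa^2\rho$. □

Theorems 3.1, 3.2, 4.1 and 4.2 together establish Table 1.

**Remark.** The examples can occur in GENCAN, although its directions are of truncated-Newton type. Add a variable $\xi\in[-1,\zeta]$, with $0<\zeta\le1/L$, and add the term $-\xi+\xi^2/(2m)$ to every function. Each decrease changes by a number in $[0,1]$, and the proof of Lemma 4.1 leaves room for this.

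For small $\zeta$, the conjugate gradient procedure of [4], called at the interior point $0$, reaches the boundary in its first step. The direction is then a positive multiple of $-g$, and extrapolation starts with $\alpha_0=\zeta$. So, the bounds for $Q_f$ apply to every replacement of the extrapolation that uses only $g$ and values on this path. The bounds for $Q_g$ apply even to replacements that use Hessians.

## 5 Final remarks

Let $x^*$ minimize $f$ on $\Omega$ and let $f^*=f(x^*)$. After $k$ gradient evaluations, the accelerated projected gradient method [1, Theorem 10.42] produces $x_k\in\Omega$ such that

$$f(x_k)-f^*\le(1-\kappa^{-1/2})^k\Big(f(x)-f^*+\frac\mu2\|x-x^*\|^2\Big).$$

The last factor is at most $2(f(x)-f^*)$. So, $\lceil\sqrt\kappa\ln4\rceil$ gradients give half of the best decrease on the box, which is at least half of the best decrease on the path. By Theorem 4.1, requiring the answer to lie on the path raises the worst-case cost to order $\kappa^{5/6}$ or more. Together with Theorem 2.1, this supports the decision in [4] to keep the search cheap and move on to a new direction.

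Our results concern one search, not the total number of iterations of an optimization method. The upper bounds count evaluations rather than arithmetic operations, and they use the fact that the direction is $-g$. The optimal cost for other directions, such as those of Newton type, is not settled here. Neither is the dependence on $n$ when the dimension is smaller than in our examples.
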